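\documentclass[aps,prl,reprint,amsmath,amssymb,floatfix]{revtex4-2}

\usepackage{bm}
\usepackage{amsthm}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Nod}{\mathcal{N}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{One Convolution Estimate Shows That Fixed Determinants Are Variationally Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Why can one or two Slater determinants, chosen once and for all, describe every state of continuum fermions? Carleo and Rossi recently proved that, with smooth bosonic coefficients, one Vandermonde determinant is complete in the fermionic Sobolev space $H^1$, and at most two are needed in $H^2$. Their proof removes the nodes of the determinants with a logarithmic cutoff and a regularized distance. We give a shorter proof of the full theorem that uses neither. We set the target wave function to zero within a distance $\epsilon$ of the common nodes and smooth the result by convolution. Young's inequality and an orthogonality argument show that the target can be approximated in $H^s$ whenever the discarded probability is $O(\epsilon^{2s})$. A volume count verifies this condition in two and three dimensions, and division of polynomials settles one dimension.
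\end{abstract}

\maketitle

\textit{Neural quantum states and determinant counts.}---A variational wave function for fermions has to be flexible and, at the same time, exactly antisymmetric. Neural quantum states~\cite{Carleo2017} in the continuum commonly meet both demands by combining a network with a sum of Slater determinants~\cite{Pfau2020,Hermann2020}. How long must this sum be? For $N$ particles in $d$ dimensions, one determinant is enough if its orbitals may be discontinuous functions of all the coordinates~\cite{Hutter2020}. With continuous factors, the known exact or uniform representations in three dimensions use a number of terms that grows with $N$~\cite{Han2019,Ye2024,Fu2026}.

Carleo and Rossi~\cite{CR} posed the question in the Sobolev norms $H^1$ and $H^2$, which control the energy and its variance, and found that two fixed determinants always suffice. Most of their proof is spent on removing the nodes of these determinants at a Sobolev cost that tends to zero. The nodes have critical codimension, so the cost of a cutoff at a single length scale stays finite, and they are led to a logarithmic cutoff spread over many scales.

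In this Letter we prove their theorem without that construction (Table~\ref{tab:proofs}). Two observations replace it. First, a finite cost is enough, because the trial functions form a linear space, whose closure contains its weak limits. Second, if we cut sharply and convolve afterwards, all derivatives fall on the convolution kernel. The only quantity left to estimate is the probability of finding the particles near the nodes.

\begin{table*}[t]
\caption{Steps in which the two proofs of Theorem~\ref{thm:main} differ. Both use the same determinants, the same division formula, and the volume of a tube around a subspace.}
\label{tab:proofs}
\begin{ruledtabular}
\begin{tabular}{@{}lll@{}}
Step & Carleo and Rossi~\cite{CR} & This work \\
\hline
Removing the nodes & logarithmic cutoff of a regularized distance & sharp cut, then convolution \\
Derivative bounds & gradient and Hessian of distance, cutoff, and product & Young's inequality \\
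Passing to the limit & singular integrals summed over dyadic shells & orthogonality \\
Deletion lemma & three cases, two used in succession for $H^2$, $d=3$ & one case, used once \\
One dimension & iterated division of smooth functions & division of polynomials \\
\end{tabular}
\end{ruledtabular}
\end{table*}

We keep from Ref.~\cite{CR} the reduction to smooth targets, the determinants (see also Refs.~\cite{Ye2024,Fu2026}), the division formula~\eqref{eq:division}, and the count of codimensions and collisions. Our analytic tools are classical. Balancing a mollifier of width $\epsilon$ against the $L^2$ norm of a function near a closed set is the idea of the Beurling--Pollard argument in harmonic analysis~\cite{Pollard1953,Kahane1970}, and the passage from weak to strong approximation is the Hilbert-space case of Mazur's theorem. Approximation by functions that vanish near a given set also has a general theory~\cite{Littman1967,Hedberg1978,HewettMoiola}, and for the set of particle collisions it arises in the study of contact interactions~\cite{LLN,GH}. We invoke no result from these works.

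\textit{Function spaces.}---Wave functions are complex-valued functions of $X=(\bm r_1,\dots,\bm r_N)\in\R^{d\times N}$, and $x_j,y_j,z_j$ denote the components of $\bm r_j$. The subscripts $+$ and $-$ select the functions that are symmetric and antisymmetric under particle permutations. The Sobolev space $H^s$ is the Hilbert space with inner product
\begin{equation}
\langle f,g\rangle_{H^s}=\sum_{|\beta|\le s}\langle\partial^\beta f,\partial^\beta g\rangle_{L^2},
\end{equation}
and the smooth compactly supported functions $C_c^\infty$ are dense in it~\cite{AdamsFournier}. The result to be proved is the following.

\begin{theorem}[Carleo and Rossi~\cite{CR}]\label{thm:main}
Let $s\in\{1,2\}$ and $d\in\{1,2,3\}$. Put $K=2$ if $(s,d)=(2,3)$, and $K=1$ otherwise. For each $N$ there are fixed antisymmetric polynomials $\D_\alpha$, $1\le\alpha\le K$, such that every $\psi\in H^s_-(\R^{d\times N})$ satisfies
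\begin{equation}
\lim_{n\to\infty}\Big\lVert\psi-\sum_{\alpha=1}^{K}\D_\alpha\,\phi_{\alpha,n}\Big\rVert_{H^s}=0
\end{equation}
for suitable $\phi_{\alpha,n}\in C^\infty_{c,+}(\R^{d\times N})$.
\end{theorem}

The proof is given in full below. The theorem says that the linear space of trial functions
\begin{equation}
V=\Big\{\sum_{\alpha=1}^K\D_\alpha\phi_\alpha:\ \phi_\alpha\in C^\infty_{c,+}\Big\}
\end{equation}
is dense in $H^s_-$. The antisymmetrizer $P_-$, the signed average over permutations, is a bounded projection of $H^s$ onto $H^s_-$ that preserves $C_c^\infty$. Hence $C^\infty_{c,-}$ is dense in $H^s_-$. We therefore fix $u\in C^\infty_{c,-}$, and only have to show that $u$ lies in the $H^s$ closure $\overline V$. For $N=1$ this is immediate with $\D_\alpha=1$, so let $N\ge2$.

\textit{The universal determinants.}---We use the Vandermonde determinants
\begin{equation}\label{eq:dets}
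\D_1=\prod_{j<k}(\zeta_k-\zeta_j),\qquad
\D_2=\prod_{j<k}(\xi_k-\xi_j),
\end{equation}
where $\zeta_j=x_j$ for $d=1$ and $\zeta_j=x_j+iy_j$ for $d\ge2$. The second determinant enters only when $K=2$, with $\xi_j=y_j+iz_j$.

\textit{The one-dimensional case.}---Let $d=1$, and choose a radial $\kappa\in C_c^\infty$ equal to one on the support of $u$. By the Weierstrass theorem with derivatives~\cite{Treves}, there are polynomials $p_n$ with $\partial^\beta p_n\to\partial^\beta u$ uniformly on the support of $\kappa$ for all $|\beta|\le s$. Thus $\kappa p_n\to u$ in $H^s$, and so
\begin{equation}
\kappa\,P_-p_n=P_-(\kappa p_n)\longrightarrow u\quad\text{in }H^s.
\end{equation}
The antisymmetric polynomial $P_-p_n$ vanishes whenever $x_j=x_k$. It is therefore divisible by each of the distinct prime factors $x_k-x_j$ of $\D_1$, and equals $\D_1q_n$ with $q_n$ a symmetric polynomial. Since $\kappa q_n\in C^\infty_{c,+}$, we obtain $u\in\overline V$.

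\textit{The common nodal surface.}---From now on $d\ge2$. Let $\Nod$ be the set of common zeros of $\D_1,\dots,\D_K$; it is invariant under permutations. Every $v\in C^\infty_{c,-}$ that vanishes in a neighborhood of $\Nod$ belongs to $V$. Indeed,
\begin{equation}\label{eq:division}
v=\sum_{\alpha=1}^K\D_\alpha\phi_\alpha,\qquad
\phi_\alpha=\frac{\D_\alpha^*\,v}{\sum_{\gamma=1}^K|\D_\gamma|^2},
\end{equation}
and each $\phi_\alpha$, set to zero on $\Nod$, is smooth, symmetric, and compactly supported.

\textit{The deletion lemma.}---Let $u_\epsilon$ be the part of $u$ that lies near the nodes,
\begin{equation}
u_\epsilon(X)=
\begin{cases}
u(X),&\dist(X,\Nod)<\epsilon,\\
0,&\text{otherwise}.
\end{cases}
\end{equation}
For normalized $u$, the number $\|u_\epsilon\|_2^2$ is the probability that the configuration is within $\epsilon$ of $\Nod$.

\begin{lemma}\label{lem:deletion}
If $\|u_\epsilon\|_2^2=O(\epsilon^{2s})$ as $\epsilon\to0$, then $u\in\overline V$.
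\end{lemma}

\begin{proof}
Take a smooth radial $\eta\ge0$ with integral one and support in $|X|\le1/2$, and set $\eta_\epsilon(X)=\epsilon^{-dN}\eta(X/\epsilon)$. The mollification $\eta_\epsilon*u$ tends to $u$ in $H^s$. Split it as $v_\epsilon+w_\epsilon$, where
\begin{equation}
v_\epsilon=\eta_\epsilon*(u-u_\epsilon),\qquad
w_\epsilon=\eta_\epsilon*u_\epsilon.
\end{equation}
The function $v_\epsilon$ is in $C_c^\infty$ and vanishes where $\dist(X,\Nod)<\epsilon/2$. It is antisymmetric, because permutations are orthogonal maps that preserve $\Nod$ and $\eta_\epsilon$. By Eq.~\eqref{eq:division}, $v_\epsilon\in V$.

For the remainder, Young's inequality gives
\begin{equation}\label{eq:young}
\|\partial^\beta w_\epsilon\|_2
\le\|\partial^\beta\eta_\epsilon\|_1\,\|u_\epsilon\|_2
=O(\epsilon^{s-|\beta|}),
\end{equation}
since $\|\partial^\beta\eta_\epsilon\|_1=\epsilon^{-|\beta|}\|\partial^\beta\eta\|_1$. So $w_\epsilon$ is bounded in $H^s$ and tends to zero in $L^2$. For $f\in C_c^\infty$, integration by parts gives $|\langle f,w_\epsilon\rangle_{H^s}|\le C_f\|w_\epsilon\|_2\to0$. By density and the $H^s$ bound, $\langle f,w_\epsilon\rangle_{H^s}\to0$ for every $f\in H^s$.

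If now $f\in H^s$ is orthogonal to $V$, then
\begin{equation}
\langle f,u\rangle_{H^s}
=\lim_{\epsilon\to0}\langle f,v_\epsilon+w_\epsilon\rangle_{H^s}=0.
\end{equation}
Hence $u\in V^{\perp\perp}=\overline V$.
\end{proof}

\textit{The probability near the nodes.}---By Eq.~\eqref{eq:dets}, $\Nod$ is a finite union of linear subspaces $L$, so that
\begin{equation}
\|u_\epsilon\|_2^2\le\sum_L M_L,\qquad
M_L=\int_{\dist(X,L)<\epsilon}|u|^2\,dX.
\end{equation}
If $L$ has codimension $q$, the integrand is supported in the product of a fixed ball in $L$ and a $q$-dimensional ball of radius $\epsilon$ in $L^\perp$. As $u$ is bounded,
\begin{equation}\label{eq:generic}
M_L=O(\epsilon^q).
\end{equation}
If $L$ is a collision subspace $\{\bm r_j=\bm r_k\}$, then $q=d$, and antisymmetry forces $u=0$ on $L$. As $u$ is Lipschitz, the integrand is then $O(\epsilon^2)$, and
\begin{equation}\label{eq:pauli}
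M_L=O(\epsilon^{d+2}).
\end{equation}

\textit{Proof in the $H^1$ case.}---The zeros of $\D_1$ form the subspaces $\{x_j=x_k,\ y_j=y_k\}$, for which $q=2$. Equation~\eqref{eq:generic} gives $\|u_\epsilon\|_2^2=O(\epsilon^2)$, and Lemma~\ref{lem:deletion} applies with $s=1$.

\textit{Proof in the $H^2$ case.}---For $d=2$ these same subspaces are collision subspaces, and Eq.~\eqref{eq:pauli} gives $M_L=O(\epsilon^4)$.

For $d=3$, the common zeros of $\D_1$ and $\D_2$ form the subspaces
\begin{equation}\label{eq:subspaces}
\{x_j=x_k,\ y_j=y_k,\ y_l=y_m,\ z_l=z_m\},
\end{equation}
with $j<k$ and $l<m$. If $(j,k)=(l,m)$, this is a collision subspace, and $M_L=O(\epsilon^5)$. Otherwise the four equations are independent: only the middle two involve the same Cartesian direction, and $y_j-y_k$ is not proportional to $y_l-y_m$. Then $q=4$ and $M_L=O(\epsilon^4)$.

In both dimensions $\|u_\epsilon\|_2^2=O(\epsilon^4)$, and Lemma~\ref{lem:deletion} applies with $s=2$. Theorem~\ref{thm:main} is proved.\hfill$\square$

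\textit{Extension to spin and to higher dimensions.}---The two extensions treated in Ref.~\cite{CR} follow in the same way. With fixed numbers of spin-up and spin-down particles, restrict the permutations to those that preserve spin, and all pairs, including those in Eq.~\eqref{eq:dets}, to pairs of equal spin. Every step above is unchanged.

For $d\ge4$, the $H^1$ proof holds as written, with $K=1$. For $H^2$, take $K=2$ and $\xi_j=z_j+it_j$, where $t_j$ is the fourth component of $\bm r_j$. The equation $y_l=y_m$ in Eq.~\eqref{eq:subspaces} is replaced by $t_l=t_m$, so every $L$ has $q=4$ and Lemma~\ref{lem:deletion} applies again.

\textit{Discussion.}---For $d\ge2$, the determinant counts come from comparing two powers of $\epsilon$. Taking $s$ derivatives at scale $\epsilon$ costs $\epsilon^{-2s}$ in squared norm. The probability near a node of codimension $q$ is at most of order $\epsilon^q$, and the Pauli principle supplies a further $\epsilon^2$ at a collision. Crossings of nodal subspaces need no attention, since the probability of a union is at most the sum of the probabilities. Lemma~\ref{lem:deletion} itself makes no assumption on the shape of $\Nod$. It holds for every integer $s\ge1$ and any smooth antisymmetric factors $\D_\alpha$, and so gives a sufficient condition for the completeness of other determinants or of Pfaffians. What the longer argument of Ref.~\cite{CR} provides in addition to the theorem is an explicit norm-convergent sequence for each smooth target. Our $v_\epsilon$ are shown to converge only weakly, and we claim no rate of approximation.

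\end{document}
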